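# How Many Checkpoints Does Federated Learning Need under Device Arrival and Departure? Exact Storage Exponent and Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When devices join and leave a federated learning (FL) system, the server can start each session from stored models. Existing designs add a model to this repository after every session. We ask how large the repository has to be. Suppose that each session holds at least a fraction $p$ of the population's data, and that the usual bounded dissimilarity condition holds with additive constant $\zeta_2$. We prove that $p^{-\zeta_2/\varepsilon^2}$ models, up to a polylogarithmic factor, contain an $\varepsilon$-stationary point of every possible session. The losses may be nonconvex. The bound does not involve the number of devices, the number of sessions, the dimension, or the smoothness constant. Its exponent is exact as $p\to0$, even if stored models may be merged linearly. For convex losses, we then give a rule that averages earlier end-of-session models using only the lists of devices present. Over any $S$ sessions, its average initial loss gap is of order $\sqrt{\log(1/p)/\log S}$ plus the training error, and no linear merging rule achieves a better order.

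## I. Introduction

Federated learning trains a model on data held by many devices. In edge networks the available devices change over time, and so does the objective. Chang, Han, Hosseinalipour, Chiang, and Brinton [1] model this as a sequence of *sessions*, each with its own device set. Their server saves the final model of each session. It initializes a new session with a weighted average of the saved models, where the weights compare pseudo-gradients computed from a common pilot model.

Two matters are left unanalyzed in [1]. The repository grows linearly with the number of sessions, and the suggested remedies, limited history and selective retention, have no guarantee. The convergence theorem there also takes the initial model as given, so it does not say whether averaging old models helps.

**Illustrative Example:** Consider $N$ devices with equal amounts of data, at least half of which are present at any time. There are about $2^{N-1}$ possible objectives, and the schedule need never repeat one. Discretizing the model space takes exponentially many points in the dimension, and discretizing the device weights takes exponentially many in $N$. This leads to our question.

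**Question:** *Can a repository of bounded size serve every session, however large the population and the model are? If so, how small can it be, and can end-of-session models play this role?*

**Difference from Covering the Optima:** The session optima need not cluster. Section VI gives arbitrarily many sessions whose unique minimizers are far apart and useless to one another. A small repository exists because a model trained on a suitable *mixture* of sessions is nearly stationary for many of them.

### Summary of Contributions

- We show that about $p^{-\zeta_2/\varepsilon^2}$ models serve all sessions, without convexity (Theorem 1). The exponent cannot be improved, even for smooth convex losses with linear merging (Theorem 2).
- For convex losses, we give an online averaging rule that needs no pilot model and no auxiliary communication round (Theorem 3). Its initialization gap is optimal among linear merging rules, up to an absolute constant (Theorem 4).
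- We show that selecting one earlier model, or weighting by pilot pseudo-gradients, can leave a constant gap forever. Without convexity, every way of merging end-of-session models linearly can fail.

## II. Related Works

FL with a changing device set is analyzed in [1], [2]. Work on learned warm starts competes with the best fixed or slowly moving initializations [3], [4]. Such guarantees are strong when the optima cluster or drift slowly, which we do not assume.

Small sets of solutions that serve many objectives are known as approximate Pareto sets [5] or portfolios. For all nonnegative combinations of $N$ objectives, Gupta, Moondra, and Singh [6] construct portfolios of size exponential in $N$, and show that this is unavoidable without further structure. Kim et al. [7] obtain a size polynomial in $N$ for sparse weights. These results concern objective values and are not formally comparable with ours. We show that for stationarity and dense subsets, bounded dissimilarity removes $N$ altogether.

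The closest dimension-free results concern means. Maurey's sampling argument [8] covers the convex hull of $N$ unit vectors with $N^{O(1/\varepsilon^2)}$ balls of radius $\varepsilon$. In list-decodable learning [9], Chen, Compton, Kane, and Li [10] show that $\exp(\Theta(\varepsilon^{-2}\log^2(1/p)))$ candidates locate the mean of an identity-covariance Gaussian forming a fraction $p$ of the data. In both problems the vectors being averaged are fixed. Our vectors are gradients, which change with the candidate model.

Several of our tools have precedents:

- The potential in Appendix A is a one-cluster form of the information bottleneck [11]. That second-order stability bounds a covariance or a maximal correlation appears in deterministic annealing [12] and in [13]. Eldan [14] gives related low-correlation decompositions.
- The rounding step adapts the $\varepsilon$-net argument of [15], with a disjoint-events count familiar from list decoding [10].
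- The online rule uses min-hashing [16]. Its analysis draws on posterior-increment arguments from Bayesian regret analysis [17] and on multiscale prediction of averages [18].

## III. System Model and Theoretical Analysis

### A. System Model

The population consists of $N$ devices. Device $k$ holds a fraction $\pi_k>0$ of the data and has a differentiable loss $F_k:\mathbb R^M\to\mathbb R$. As in the experiments of [1], a returning device has the same data as before. For a probability vector $a$, write $F_a=\sum_k a_kF_k$.

Fix $0<p\le1/2$. A *session* is a device set $\mathcal K$ with $\pi(\mathcal K)\ge p$. Its objective is $F_q$, where $q_k=\pi_k/\pi(\mathcal K)$ on $\mathcal K$ and $q_k=0$ elsewhere. Let $\mathcal Q$ be the finite set of these weight vectors. Every $q\in\mathcal Q$ satisfies

$$q_k\le \pi_k/p\quad\text{for all }k. \tag{1}$$

An *$\varepsilon$-repository* is a set of models that contains, for every $q\in\mathcal Q$, some $w$ with $\|\nabla F_q(w)\|\le\varepsilon$.

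Throughout, $\log$ has base 2, $\Lambda=\log(1/p)$, and $c,C$ denote positive absolute constants.

### B. Theoretical Analysis

**Assumption 1 (Bounded Dissimilarity).** There are $\zeta_1\ge1$ and $\zeta_2>0$ such that, for all probability vectors $a$ and all $w$,

$$\sum_k a_k\|\nabla F_k(w)\|^2\le\zeta_1\|\nabla F_a(w)\|^2+\zeta_2 .$$

This is Assumption 2 of [1] for the session in which all devices are present.

**Assumption 2 (Stationary Points Exist).** Every $F_a$ has a stationary point. We fix an arbitrary one and call it $w_a$.

Assumption 2 holds, for example, if the losses are coercive. For a target accuracy $\varepsilon$, put $n=\zeta_2/\varepsilon^2$.

**Theorem 1 (Upper Bound on the Repository Size).** *Under Assumptions 1 and 2, if $n\ge1$, there is an $\varepsilon$-repository of size at most*

$$C\,\zeta_1^2\,(n\Lambda)^5\;p^{-n}.$$

*Each of its members is $w_r$ for some convex combination $r$ of session weights.*

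*Proof sketch.* The full proof is in Appendix A. Given a distribution on sessions, maximize $\mathbb E\prod_k(r_k/\pi_k)^{mq_k}$ over $r$, with $m$ slightly above $n$. Second-order optimality shows that $w_r$ serves roughly a fraction $p^n$ of the sessions. The minimax theorem then gives one random model that serves each session with that probability. Independent copies of it form a repository.

**Theorem 2 (Matching Lower Bound).** *For any $\beta,\zeta_2,\varepsilon>0$, in each case below there is a population with convex, coercive, $\beta$-smooth losses that satisfies Assumption 1 with $\zeta_1=1$, and for which every linear subspace containing an $\varepsilon$-repository has dimension at least:*

1. *$p^{-(1-C\Lambda^{-1/3}\log\Lambda)\,n}$, if $p\le2^{-8}$ and $n>(1+\lfloor\Lambda\rfloor^{-1/3})^2$;*
2. *$p^{-cn}$, if $p\le1/2$ and $n\ge22$.*

*Proof sketch.* The full proof is in Appendix B. Each hard session corresponds to a codeword of about $n\Lambda$ bits, of which each device knows about $\Lambda$. A device's loss is its distance from the bits it knows. The averaged gradient exceeds $\varepsilon$ until the model identifies the whole codeword.

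For fixed $\zeta_1$ and fixed $\varepsilon^2<\zeta_2$, the two theorems determine the worst-case number of stored models:

$$H^\ast=p^{-\zeta_2/\varepsilon^2+o(1)}\qquad(p\to0). \tag{2}$$

This holds whether the server must return a stored model or may return any linear combination of them. In particular, the exponent does not depend on $\zeta_1$, and it is the same for convex and nonconvex losses.

**Remark 1 (Scope of Theorem 1).** Theorem 1 is an existence statement about storage. Building the repository requires training on mixtures, which may involve devices that are never present together. We claim no efficient construction.

**Design Implications:** A running system obtains end-of-session models at no extra cost. Without convexity they cannot replace the mixture models (Section VI). With convexity their averages can, in an amortized sense, as we show next.

## IV. Initial Model Construction from Device Lists

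Sessions $\mathcal K^{(1)},\dots,\mathcal K^{(S)}$ arrive in any order, with objectives $F^{(s)}$. Any FL method may be used within a session, and session $s$ ends with a model $w_s$.

**Assumption 3 (Convexity and Bounded Models).** The losses are convex, and all $w_s$ lie in a compact convex set $\mathcal W$ of diameter at most $\Delta$. For all probability vectors $a$ and all $w\in\mathcal W$,

$$\sum_k a_k\|\nabla F_k(w)-\nabla F_a(w)\|^2\le\sigma^2 .$$

If Assumption 1 holds with $\zeta_1=1$, the last condition holds with $\sigma^2=\zeta_2$.

Following the design criterion of [1], we measure an initial model by its loss gap $\Gamma_s(w)=F^{(s)}(w)-\min_{\mathcal W}F^{(s)}$. Let $\xi=\frac1S\sum_s\Gamma_s(w_s)$ be the average training error.

The rule repeatedly splits the sessions, first by a randomly chosen device that they share and then by time. A session borrows the models of its recent predecessors at each level.

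**Algorithm 1: Initial Model Construction from Device Lists**

*Parameters:* $b=\lceil(8e/p)^2\rceil$ and $J=\lfloor\log_bS\rfloor$, where $S\ge b$.

*Randomness:* for each level $t=1,\dots,J$, an independent infinite sequence of devices drawn i.i.d. from $\pi$.

When session $s$ starts:

1. **Level 0.** Place $s$ in level-0 *run* number $\lceil s/b^J\rceil$.
2. **Levels $t=1,\dots,J$.** Let $j_t(s)$ be the first position in sequence $t$ that holds a device of $\mathcal K^{(s)}$. Append $s$ to the *group* of sessions that share its level-$(t-1)$ run and its value of $j_t$. Each group is cut, in order of arrival, into level-$t$ runs of $b^{J-t}$ sessions. The last run may be incomplete.
3. **Averaging** (for $s\ge2$). Let $\mathcal T_s$ be the set of levels $t\ge1$ at which the run of $s$ is not the first in its group. If $|\mathcal T_s|\ge J/2$, take the mean model of the preceding run at each level in $\mathcal T_s$, and let $\tilde w_s$ be the average of these means. Otherwise let $\tilde w_s=w_{s-1}$.
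4. **Output** (for $s\ge2$). Return $\hat w_s=\sum_{z<s}\mu_{s,z}w_z$, where $\mu_{s,z}$ is the expected coefficient of $w_z$ in $\tilde w_s$.

Given $\pi$, $p$ and $S$, the weights $\mu_{s,z}$ are deterministic functions of the device lists seen so far.

**Theorem 3 (Initialization Gap).** *Under Assumption 3, for every sequence of $S\ge b$ sessions and end-of-session models,*

$$\frac1S\sum_{s=2}^S\Gamma_s(\hat w_s)\;\le\;6\xi+\frac{16\,\sigma\Delta}{\sqrt J}\;\le\;6\xi+C\sigma\Delta\sqrt{\frac{\log(1/p)}{\log S}} .$$

The proof is in Appendix C. Since the rule is deterministic, the bound also holds when the schedule and the trained models depend on earlier warm starts.

**Theorem 4 (Optimality).** *For all $\sigma,\Delta>0$ and $S\ge1/p$, there is an instance satisfying Assumption 3 with $\xi=0$ such that, for every $s$ and every $w$ in the linear span of $\{w_z:z\ne s\}$,*

$$\Gamma_s(w)\ge c\,\sigma\Delta\sqrt{\log(1/p)/\log S}.$$

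The proof is in Appendix B. Thus, with exact training, the fraction of sessions that start above any fixed gap tends to zero as $S$ grows, uniformly in $N$ and $M$. The slow worst-case rate of the average gap is unavoidable for linear merging.

## V. Cost Analysis of Algorithm 1

- *Communication:* The server needs only the identities of the devices present.
- *Computation:* One draw of the randomness costs at most $J/p$ membership tests per session in expectation. For a schedule independent of the draws, $U$ repetitions estimate $(\mu_{s,z})_z$ with expected $\ell_1$ error at most $\sum_z\sqrt{\mu_{s,z}/U}\le\sqrt{S/U}$.
- *Storage:* The server keeps one model and one device list per session. Unlike Theorem 1, this rule does not bound storage.

The constants are large and have not been optimized. We report no experiments and make no claim about practical performance.

## VI. Comparison with Baselines

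Three examples separate our guarantees from the natural alternatives. Training is exact in all of them.

**Selecting One Earlier Model:** We adapt an example from [19]. Index equally weighted devices by $y\in\{0,1\}^S$, let $F_y(w)=\frac12\sum_jy_jw(j)^2$, and let $\mathcal W$ be the probability simplex in $\mathbb R^S$. Session $s$ consists of the devices with $y_s=0$. We may take $p=1/2$, $\sigma=1$ and $\Delta=\sqrt2$. The objective $\frac14\sum_{j\ne s}w(j)^2$ has the unique minimizer $e_s$ on $\mathcal W$, and every other session's model has gap $1/4$. Averaging is therefore essential in Theorem 3.

**Pseudo-Gradient Weights and Plain Averaging:** Let $\phi_\rho$ be the Huber function, equal to $x^2/(2\rho)$ for $|x|\le\rho$ and to $|x|-\rho/2$ otherwise. Take three equally weighted devices with losses $\phi_1(w)$, $\phi_1(w-A)$ and $\phi_1(w-3A)$, so that $\sigma=1$ and $\Delta=3A$. The pilot sessions contain only the first device, which gives the pilot model $0$. Later sessions alternate between the other two.

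Fix the number and size of the auxiliary gradient steps in [1]. Choose $A\ge2$ so large that these steps stay in $[0,A-1]$, where both losses have derivative $-1$. All pseudo-gradients then coincide, so the weights are uniform for every similarity scale. The warm start tends to $2A$, and its gap tends to $A-1/2\ge\sigma\Delta/4$.

**Merging without Convexity:** Write $w=(u,v)\in\mathbb R^S\times\mathbb R$, and set

$$g(v)=\tfrac12(v-1)^2,\qquad \chi_j(w)=\big(1-4\|w-(e_j,0)\|^2\big)_+^3 .$$

For $y\in\{0,1\}^S$, let $F_y=g-(1+g)\sum_j(1-2y_j)\chi_j$, with the same sessions as in the first example. The bumps $\chi_j$ have disjoint supports. Hence Assumption 1 holds with $\zeta_1=1$, and $\zeta_2$ and the smoothness constant are absolute.

We have $F^{(s)}+1=(1+g)(1-\chi_s)$, so $(e_s,0)$ is the unique global minimizer. On the span of all the other minimizers, $\|\nabla F^{(s)}\|=1$. Yet the single model $(0,1)$ is stationary for every session.

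In this example a loss gap below $1$ requires a point in the support of $\chi_s$. So Theorem 1 has no nonconvex analogue for the loss gap.

## VII. Conclusion

Under bounded dissimilarity, device churn can be absorbed by a repository whose size depends only on the participation level, the heterogeneity and the accuracy. Its exact exponent is given by (2). For convex losses, averaging by device lists achieves the optimal initialization gap without auxiliary rounds. It remains open whether the nonconvex repository can be built online using only the devices present in each session.

## Appendix A: Proof of Theorem 1

**Step 1. One model serves many sessions.**

**Lemma 1.** *Let $\nu$ be a distribution on $\mathcal Q$ and let $m>0$. There is a distribution $\tilde\nu\le p^{-m}\nu$ whose mean $r$ satisfies $\mathbb E_{q\sim\tilde\nu}\|\nabla F_q(w_r)\|^2\le\zeta_2/m$.*

*Proof.* With the convention $0^0=1$, define

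$$\Phi(r)=\sum_q\nu(q)\prod_k(r_k/\pi_k)^{mq_k}.$$

This function is continuous on the simplex. Let $r$ maximize it, so that $\Phi(r)\ge\Phi(\pi)=1$. Let $\tilde\nu(q)$ be the $q$-th summand divided by $\Phi(r)$. The weighted AM–GM inequality and (1) give

$$\prod_k(r_k/\pi_k)^{q_k}\le\sum_kq_kr_k/\pi_k\le1/p .$$

Hence $\tilde\nu\le p^{-m}\nu$.

Take $h\in\mathbb R^N$ with $\langle r,h\rangle=0$. For real $x$, compare $r$ with the probability vector proportional to $(r_ke^{xh_k})_k$. Maximality gives

$$\mathbb E_{\tilde\nu}\,e^{mx\langle q,h\rangle}\le\Big(\sum_kr_ke^{xh_k}\Big)^m=1+\frac{mx^2}{2}\sum_kr_kh_k^2+O(|x|^3).$$

The first-order terms force $\mathbb E_{\tilde\nu}\langle q,h\rangle=0$ for all such $h$. Thus $\mathbb E_{\tilde\nu}q$ is parallel to $r$, and so equals $r$. The second-order terms give

$$\mathbb E_{\tilde\nu}\langle q,h\rangle^2\le\frac1m\sum_kr_kh_k^2 .$$

Because $\nabla F_r(w_r)=0$, we may take $h_k$ to be any fixed coordinate of $\nabla F_k(w_r)$. Sum over the coordinates and apply Assumption 1 with $a=r$. ∎

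**Step 2. A random model serves each session.** Put

$$\theta=\frac1{n\Lambda}\le1,\qquad m=(1+2\theta)n,\qquad\varepsilon_1=\frac{\varepsilon}{\sqrt{1+\theta}},\qquad\tau=\frac{\theta p^n}{12}.$$

By Markov's inequality, the event $\|\nabla F_q(w_r)\|\le\varepsilon_1$ has $\tilde\nu$-probability at least $\theta/(1+2\theta)\ge\theta/3$. Since $p^m=p^n/4$, its $\nu$-probability is at least $\tau$.

This holds for every $\nu$, and $\mathcal Q$ has finitely many subsets. The finite minimax theorem therefore gives a finitely supported distribution $\mu$ on models $w_r$, with $r\in\operatorname{conv}\mathcal Q$, such that

$$\Pr_{w\sim\mu}\big[\|\nabla F_q(w)\|\le\varepsilon_1\big]\ge\tau\quad\text{for every }q\in\mathcal Q. \tag{3}$$

A union bound over $\mathcal Q$ would now cost a factor $N$. The remaining steps avoid it.

**Step 3. Sessions have few gradient patterns.** Apply Assumption 1 at $w_r$ with $a=(1-x)r+xe_k$ and $x=1/(2\zeta_1)$. Writing $g=\nabla F_k(w_r)$, we get $x\|g\|^2\le\zeta_1x^2\|g\|^2+\zeta_2$. Thus

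$$\|\nabla F_k(w_r)\|\le B:=2\sqrt{\zeta_1\zeta_2}\quad\text{for all }k,r.$$

Let $\gamma=\varepsilon\theta/16$. Since $(1+\theta)^{-1/2}\le1-\theta/4$ on $[0,1]$, we have $\varepsilon_1+4\gamma\le\varepsilon$.

Fix $2H$ points $u_1,\dots,u_{2H}$ in the support of $\mu$. Give $\mathcal Q$ the pseudometric $\max_i\|\nabla F_q(u_i)-\nabla F_{q'}(u_i)\|$, and let $\mathcal N$ be a maximal subset with pairwise distances above $2\gamma$. We claim that

$$|\mathcal N|\le2p^{-\ell},\qquad\text{where }\ell=\lceil8B^2\gamma^{-2}\ln(4H)\rceil. \tag{4}$$

Let $E_q$ be the set of $\ell$-tuples of devices whose mean gradient is within $\gamma$ of $\nabla F_q$ at every $u_i$. Draw a tuple from $q^{\otimes\ell}$. At a fixed $u_i$, the norm of the error has expectation at most $B/\sqrt\ell\le\gamma/2$, and changing one device changes it by at most $2B/\ell$.

McDiarmid's inequality [20] states that a function of independent variables with bounded differences $c_j$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_j c_j^2)$. The error therefore exceeds $\gamma$ with probability at most $\exp(-\ell\gamma^2/(8B^2))\le1/(4H)$.

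It follows that $q^{\otimes\ell}(E_q)\ge1/2$, and by (1), $\pi^{\otimes\ell}(E_q)\ge p^\ell/2$. The sets $E_q$ for $q\in\mathcal N$ are disjoint, which proves (4).

**Step 4. Double sampling.** Draw $u_1,\dots,u_{2H}$ independently from $\mu$, with $\tau H\ge8$. Let $\mathcal E$ be the event that some $q$ has $\|\nabla F_q(u_i)\|>\varepsilon$ for all $i\le H$. Let $\mathcal E'$ be the event that some such $q$ also has $\|\nabla F_q(u_i)\|\le\varepsilon_1$ for at least $\tau H/2$ indices $i>H$. By (3) and Chebyshev's inequality, $\Pr[\mathcal E']\ge\Pr[\mathcal E]/2$.

Condition on the unordered sample, choose $\mathcal N$ for it, and order the sample uniformly at random. On $\mathcal E'$, pick $q'\in\mathcal N$ within $2\gamma$ of the witness $q$. The sample points with $\|\nabla F_{q'}\|\le\varepsilon_1+2\gamma$ then number at least $\tau H/2$, and all lie in the second half. For a fixed $q'$, this has probability at most $2^{-\tau H/2}$. Hence

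$$\Pr[\mathcal E]\le4p^{-\ell}\,2^{-\tau H/2},$$

which is below $1$ once $\tau H>4+2\ell\Lambda$.

Since $\ell=O(\zeta_1n\theta^{-2}\ln(4H))$, it suffices that $H\ge X\ln(4H)$ with $X=C\zeta_1(n\Lambda)^4p^{-n}$. This holds for some $H=O(X\ln X)$, and $\ln X=O(\zeta_1n\Lambda)$. For that $H$, some outcome $u_1,\dots,u_H$ is an $\varepsilon$-repository. ∎

## Appendix B: Proofs of Theorems 2 and 4

Replacing $F_k(w)$ by $\sigma R\,F_k(w/R)$ multiplies gradients by $\sigma$, distances by $R$, and the smoothness constant by $\sigma/R$. We may therefore take $\zeta_2=\sigma^2=1$ and adjust $\beta$ or $\Delta$ afterwards.

**Step 1. The population.** Let $L=\lfloor\Lambda\rfloor$, let $d\ge L$ be an integer, and let $0<\delta\le1/2$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^d$ with pairwise Hamming distances at least $\delta d$ and size $|\mathcal C|\ge2^{(1-h_2(\delta))d}$, where $h_2$ is the binary entropy. Set

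$$\kappa=(1+\delta)\Big(1+\frac1{\delta^2L}\Big),\qquad\alpha=\sqrt{\frac{L}{\kappa d}}\le1,\qquad\lambda^2=\frac{\delta^3d}{2}.$$

For $x\in\mathcal C$, let $v_x=(x,\lambda e_x)\in\mathbb R^d\times\mathbb R^{\mathcal C}$. These vectors are linearly independent. Their convex hull $\mathcal W$ has diameter at most $2\sqrt d$.

The devices are the equally weighted pairs $(I,y)$, where $I\subseteq\{1,\dots,d\}$ has size $L$ and $y\in\{0,1\}^I$. Write $u$ for the first block of $w$. For $\rho>0$, define

$$F_{I,y}(w)=\phi_\rho(\|u_I-y\|)+2\phi_\rho(\operatorname{dist}(w,\mathcal W)).$$

The Huber function of the distance to a closed convex set is the Moreau envelope of that distance, so it is convex, 1-Lipschitz and $1/\rho$-smooth. The losses are therefore convex, smooth and coercive. The second term is common to all devices, so the gradient variance is at most $1$ under any weights. This is Assumption 1 with $\zeta_1=\zeta_2=1$.

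Session $x\in\mathcal C$ consists of the devices with $y=x_I$ and has mass $2^{-L}\ge p$. Its objective $F^x$ is nonnegative and vanishes at $v_x$.

**Step 2. Linear growth.** We claim that, for all $w$,

$$F^x(w)\ge\alpha\|w-v_x\|-3\rho/2. \tag{5}$$

First let $w=\sum_{x'}a_{x'}v_{x'}\in\mathcal W$ with $a_x<1$, and put $z=u-x$. Then $|z_i|=\sum_{x':\,x'_i\ne x_i}a_{x'}$. Consequently,

$$\|z\|_\infty\le1-a_x,\qquad\|z\|^2\ge\|z\|_1^2/d\ge\delta^2d\,(1-a_x)^2,$$

and

$$\|w-v_x\|^2\le\|z\|^2+2\lambda^2(1-a_x)^2\le(1+\delta)\|z\|^2 .$$

For uniformly random $I$, let $Y=\|z_I\|^2$. Then $\mathbb EY=(L/d)\|z\|^2\ge\delta^2L\|z\|_\infty^2$. Two distinct indices both lie in $I$ with probability at most $(L/d)^2$, so

$$\mathbb EY^2\le\|z\|_\infty^2\,\mathbb EY+(\mathbb EY)^2\le\Big(1+\frac1{\delta^2L}\Big)(\mathbb EY)^2 .$$

Hölder's inequality gives $(\mathbb E\sqrt Y)^2\ge(\mathbb EY)^3/\mathbb EY^2$. Combining these bounds yields $\mathbb E\|u_I-x_I\|\ge\alpha\|w-v_x\|$ on $\mathcal W$. The case $a_x=1$ is trivial.

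For a general $w$ with projection $w'$ onto $\mathcal W$, the 1-Lipschitz property gives

$$\mathbb E\|u_I-x_I\|+2\|w-w'\|\ge\alpha\|w'-v_x\|+\|w-w'\|\ge\alpha\|w-v_x\|.$$

Since $\phi_\rho(t)\ge t-\rho/2$ for $t\ge0$, (5) follows.

**Step 3. Theorem 2.** Suppose $d<nL/\kappa$, that is, $\alpha>\varepsilon$. If $\|\nabla F^x(w)\|\le\varepsilon$, convexity gives $F^x(w)\le\varepsilon\|w-v_x\|$. By (5),

$$\|w-v_x\|\le\frac{3\rho}{2(\alpha-\varepsilon)}.$$

Linear independence is an open condition. For small $\rho$, every $\varepsilon$-repository therefore contains $|\mathcal C|$ linearly independent vectors.

For case 1, take $\delta=L^{-1/3}$, so that $\kappa=(1+\delta)^2<n$, and let $d=\lceil nL/\kappa\rceil-1\ge L$. Then

$$\log|\mathcal C|\ge(1-h_2(\delta))(nL/\kappa-1)\ge(1-C\Lambda^{-1/3}\log\Lambda)\,n\Lambda .$$

For case 2, take $\delta=1/4$, so that $\kappa<22$ and $1-h_2(\delta)>1/6$, and let $d=\lfloor nL/22\rfloor\ge L$. Then $\log|\mathcal C|\ge d/6\ge cn\Lambda$. ∎

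**Step 4. Theorem 4.** Take $\delta=1/4$, $d=\lceil6\log S\rceil\ge L$ and $\rho=\alpha\lambda/3$. Then $|\mathcal C|\ge S$. Schedule $S$ distinct codewords, and let session $x$ end at $v_x$.

Every point in the span of the other models has a zero in coordinate $x$ of the second block, so its distance from $v_x$ is at least $\lambda$. By (5), its gap is at least $\alpha\lambda/2$. Finally, $\lambda=\sqrt{d/128}$ is a constant fraction of the diameter bound $2\sqrt d$, and $\alpha\ge c\sqrt{\Lambda/\log S}$. ∎

## Appendix C: Proof of Theorem 3

Fix the sessions and the models $w_s$. Expectations are over the device sequences only. Since $\hat w_s=\mathbb E\tilde w_s$, Jensen's inequality reduces the task to bounding $\mathbb E\sum_{s\ge2}\Gamma_s(\tilde w_s)$.

Consider the runs and groups after all $S$ sessions have arrived. Let $c_t(s)$ be the mean model of the level-$t$ run of $s$, and let $c'_t(s)$ be that of its level-$t$ group. Note that $c_J(s)=w_s$. The partitions into runs and groups are successively finer, so Pythagoras' theorem gives

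$$\sum_{t=1}^J\sum_s\Big(\|c_{t-1}(s)-c'_t(s)\|^2+\|c'_t(s)-c_t(s)\|^2\Big)=\sum_s\|c_0(s)-w_s\|^2\le S\Delta^2. \tag{6}$$

**Step 1. A run's mean serves its own sessions.** Let $k_t(s)$ be the device at position $j_t(s)$ of sequence $t$. It is distributed according to the weights of session $s$, and it is independent of the earlier levels. Put $g_{t,s}=\nabla F_{k_t(s)}(c_{t-1}(s))$. By convexity,

$$\mathbb E\,\Gamma_s(c_{t-1}(s))\le\Gamma_s(w_s)+\mathbb E\langle g_{t,s},\,c_{t-1}(s)-w_s\rangle .$$

Let $\bar g_{t,s}$ be the mean of $g_{t,\cdot}$ over the level-$(t-1)$ run of $s$. The vectors $c_{t-1}(s)-w_s$ sum to zero over each such run, and $g_{t,s}-\bar g_{t,s}$ is constant on each level-$t$ group. Therefore

$$\sum_s\langle g_{t,s},\,c_{t-1}(s)-w_s\rangle=\sum_s\langle g_{t,s}-\bar g_{t,s},\,c_{t-1}(s)-c'_t(s)\rangle .$$

Applying Assumption 3 within each run gives $\sum_s\|g_{t,s}-\bar g_{t,s}\|^2\le S\sigma^2$. Sum over $t=2,\dots,J$, use Cauchy–Schwarz and (6), and add $\sum_s\Gamma_s(c_J(s))=S\xi$. This yields

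$$\mathbb E\sum_{t=1}^J\sum_s\Gamma_s(c_t(s))\le JS\xi+\sigma\Delta S\sqrt J. \tag{7}$$

**Step 2. It also serves the next run.** Assumption 3 with weights $(1/2,1/2)$ shows that any two device gradients differ by at most $2\sigma$ on $\mathcal W$. Hence $F^{(s)}-F^{(z)}$ is $2\sigma$-Lipschitz there, and for $w,w'\in\mathcal W$,

$$\Gamma_s(w)\le\Gamma_s(w')+\Gamma_z(w)+2\sigma\|w-w'\|. \tag{8}$$

For $t\in\mathcal T_s$, let $z=z_t(s)$ be the session in the same position as $s$ in the preceding run. It exists because that run is complete. For each $t$, the map $s\mapsto z_t(s)$ is injective, and $c'_t(z)=c'_t(s)$.

Apply (8) with $w=c_t(z)$ and $w'=c_t(s)$, and use

$$\|w-w'\|\le\|c_t(z)-c'_t(z)\|+\|c_t(s)-c'_t(s)\| .$$

At each level, a session appears at most once as $s$ and at most once as $z$. So (6), (7) and Cauchy–Schwarz give

$$\mathbb E\sum_s\sum_{t\in\mathcal T_s}\Gamma_s\big(c_t(z_t(s))\big)\le2JS\xi+6\sigma\Delta S\sqrt J .$$

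Call $s$ *good* if $|\mathcal T_s|\ge J/2$, and *bad* otherwise. The gaps are convex and nonnegative on $\mathcal W$, so

$$\mathbb E\sum_{s\text{ good}}\Gamma_s(\tilde w_s)\le4S\xi+12\sigma\Delta S/\sqrt J. \tag{9}$$

**Step 3. Few sessions are bad.** For a fixed $s$, the $j_t(s)$ are independent geometric variables with mean at most $1/p$ and variance at most $1/p^2$. By Chebyshev's inequality, $\sum_tj_t(s)>2J/p$ with probability at most $1/J$.

We count the other bad sessions deterministically. Level-$J$ runs are singletons, so a session is identified by the following data:

- its level-0 run, with at most $2S/b^J$ choices;
- the vector $(j_t)$, with at most $\binom{\lfloor2J/p\rfloor}{J}\le(2e/p)^J$ choices;
- the index in $\{1,\dots,b\}$ of its run within its group, at each level.

For a bad session, fewer than $J/2$ of these indices exceed $1$, which leaves at most $2^Jb^{J/2}$ choices for them. The product of the three counts is

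$$2S\Big(\frac{4e}{p\sqrt b}\Big)^J\le2S\,2^{-J}\le S/J .$$

The expected number of bad sessions is thus at most $2S/J$.

By (8), a bad session $s\ge2$ has $\Gamma_s(w_{s-1})\le\Gamma_s(w_s)+\Gamma_{s-1}(w_{s-1})+2\sigma\Delta$. The bad sessions therefore contribute at most $2S\xi+4\sigma\Delta S/J$ in expectation. Adding (9) proves the first inequality of the theorem. The second follows from $\log b\le11\Lambda$, which gives $J\ge\log S/(22\Lambda)$. ∎
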